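\documentclass[10pt]{article}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\Sec}{\mathcal S}
\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newenvironment{cpf}
{\begin{trivlist} \item[] {\em Proof of claim. }}
{\hfill$\diamond$ \end{trivlist}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2}\par\nopagebreak\smallskip}

\begin{document}

\title{Subdeterminants and the Query Complexity of\\ Concave Mixed-Integer Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many mixed-integer linear programs are needed to approximately minimize a separable concave quadratic function with $k$ nonlinear variables, subject to an integral system with $n$ variables and subdeterminants at most $\Delta$. For pure integer problems with $k$ and the accuracy fixed, Del Pia showed that $O((n\Delta)^k)$ suffice. We prove that, once continuous variables are allowed, $\Omega((n\Delta)^k)$ are necessary, for every $\Delta\ge2$ and every $n$ at least polylogarithmic in $\Delta$. The bound applies to randomized algorithms that learn about the right-hand side only by optimizing linear functions under variable bounds, where costs and bounds may be placed on any variable that is integer or occurs in the objective. If the nonlinear variables are integer, the number of such queries lies between $\Omega(n^k\Delta)$ and $O((n\Delta)^k)$. This is tight for each fixed $\Delta\ge2$, and for $k=1$.
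For pure integer problems, and queries on the variables of the objective, we obtain the tight bound $\Theta((n\kappa)^k)$, where $\kappa\ge2$ bounds the entries of the circuits and $n$ is at least polylogarithmic in $\kappa$. In contrast, pure integer problems with $\Delta\le2$ need a number of queries independent of $n$.
\end{abstract}

\emph{Key words:} mixed-integer quadratic programming, concave function, subdeterminants, total bimodularity, query complexity, lower bound

\section{Introduction}
\label{sec: intro}

This paper is about the cost of reducing concave quadratic minimization to linear minimization in the presence of integrality constraints. The problem that we study is
\begin{align}
\label{MIQP}
\tag{\ensuremath{\mathcal{MIQP}}}
\begin{split}
\min &\quad f(x):=\sum_{i=1}^k - q_i x_i^2 + h^\top x \\
\st & \quad Wx \le w \\
& \quad x \in \R^n, \quad x_j\in\Z \ \text{ for } j\in I.
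\end{split}
\end{align}
Here $1\le k\le n$ and $I\subseteq\{1,\dots,n\}$, and the data are $W\in\Z^{m\times n}$, $w\in\Z^m$, $q\in\Z^k_{>0}$, $h\in\Z^n$. We call $x_1,\dots,x_k$ the \emph{nonlinear variables}. The problem is \emph{pure integer} if $I=\{1,\dots,n\}$. The positive integer $\Delta$ denotes an upper bound on the absolute values of all subdeterminants of $W$.

We only consider instances that have an optimal solution $x^*$. Let $f_{\max}$ be the supremum of $f$ on the feasible region. A feasible point $x^\diamond$ is an \emph{$\epsilon$-approximate solution} if
\[
f(x^\diamond)-f(x^*)\le\epsilon\,(f_{\max}-f(x^*)).
\]
For pure integer problems, Del Pia \cite{dP19} finds such a point by solving
\begin{equation}
\label{eq: dP}
\left(3+\left\lceil\sqrt{k\left((2n\Delta)^2+1/\epsilon\right)}\right\rceil\right)^k
\end{equation}
integer linear programs (ILPs). When $\Delta=1$ he removes $n$ from this bound. It is natural to ask whether the term $(n\Delta)^k$ is needed at all, or whether it could be traded for a polynomial in $n$ and $\Delta$ whose degree does not grow with $k$.

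To make the question precise we must say how an algorithm sees the feasible region. A variable is \emph{auxiliary} if it is continuous and does not occur in $f$. A \emph{query} is a mixed-integer linear program
\[
\min\{c^\top x : x \text{ is feasible for \eqref{MIQP}},\ \underline x\le x\le \overline x\},
\]
in which auxiliary variables have zero cost and infinite bounds. All other costs and bounds are arbitrary. An oracle answers with an optimal solution of its choice, or reports that the query is infeasible or unbounded. A \emph{query algorithm} knows $W,q,h,I$ and $\epsilon$, and obtains information on $w$ only through queries. It may be adaptive and randomized, and its other computations are free. It must return an $\epsilon$-approximate solution with probability at least $1/2$, and we count its queries in the worst case. The algorithm of \cite{dP19} is a deterministic query algorithm. Our main result is the following lower bound.

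\begin{theorem}
\label{th: lower}
For every $k\ge1$ there are constants $c_k,C_k>0$ such that the following holds for all $\Delta\ge2$, $n\ge C_k(\log_2\Delta)^6$ and $\epsilon\in(0,1)$. On the instances of \eqref{MIQP} with $k$ nonlinear variables, at most $n$ variables in total, and subdeterminants at most $\Delta$:
\begin{itemize}
\item[(i)] every query algorithm makes at least $c_k(n\Delta)^k$ queries;
\item[(ii)] every query algorithm makes at least $c_kn^k\Delta$ queries, even if all variables that occur in $f$ are integer.
\end{itemize}
\end{theorem}

No complexity assumption is involved, and $\epsilon$ may be arbitrarily close to one. The instances in part (ii) can be read as pure integer problems over a polyhedron given by an extended formulation with subdeterminants at most $\Delta$.

To compare Theorem~\ref{th: lower} with an upper bound for the same problem, we extend \eqref{eq: dP} to \eqref{MIQP}. Throughout the paper we set $g:=\lceil\sqrt{2k/\epsilon}\,\rceil$.

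\begin{theorem}
\label{th: upper}
For every $\epsilon\in(0,1]$ there is a deterministic query algorithm for \eqref{MIQP} that makes at most $2k+\max\{4n\Delta,g\}^k$ queries if the nonlinear variables are integer, and at most $2k+\Delta\max\{4n\Delta^2,g\}^k$ queries in general.
\end{theorem}

The two theorems meet in the following cases.

\begin{corollary}
\label{cor: tight}
Fix $k\ge1$ and $\epsilon\in(0,1)$. For each fixed $\Delta\ge2$, the optimal number of queries for \eqref{MIQP} is $\Theta(n^k)$. If $k=1$, the nonlinear variable is integer, $\Delta\ge2$ and $n\ge C_1(\log_2\Delta)^6$, then it is $\Theta(n\Delta)$.
\end{corollary}

\subsection{The pure integer case}

The approximation guarantee in \cite{dP19} uses $\Delta$ only to bound the generators of certain cones. This suggests a finer parameter. A \emph{sign cone} of $W$ is obtained by imposing one of $av\ge0$ and $av\le0$ on $v\in\R^n$, for each row $a$ of $W$ and of the identity matrix. The primitive integral vectors on the extreme rays of the sign cones are the \emph{circuits}. We write $\kappa$ for an integer upper bound on the absolute values of their entries. By Cramer's rule one can always take $\kappa=\Delta$. In terms of this parameter, a bound of the form \eqref{eq: dP} is optimal in $n$ and $\kappa$ simultaneously, without any continuous variables.

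\begin{theorem}
\label{th: circuits}
Let $\kappa\ge2$, $n\ge C_k(\log_2\kappa)^6$ and $\epsilon\in(0,1)$. Consider pure integer instances with $k$ nonlinear variables, at most $n$ variables in total, and circuit entries at most $\kappa$. Allow only queries whose costs and bounds are on variables that occur in $f$. Then $c_k(n\kappa)^k$ queries are necessary, and $2k+\max\{4n\kappa,g\}^k$ queries are sufficient.
\end{theorem}

The queries made in \cite{dP19} are of this kind. Hence, for fixed $k$ and $\epsilon$, an asymptotic improvement of \eqref{eq: dP} by such an algorithm must use more about subdeterminants than the size of the circuits. For $\Delta=2$ this can be done.

\begin{theorem}
\label{th: bimodular}
Consider pure integer instances with $\Delta\le2$. For every $\epsilon\in(0,1]$, an $\epsilon$-approximate solution can be found with at most $2k+\max\{12,g\}^k$ queries. Each query is an ILP with integral constraints and subdeterminants at most $2$.
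\end{theorem}

These ILPs are solvable in strongly polynomial time \cite{AWZ17}. The number of operations is therefore $\max\{12,g\}^k\poly(n,m)$, which removes the factor $n^k$ from Corollary~1 in \cite{dP19}. Thus, at $\Delta=2$ and for fixed $k$ and $\epsilon$, auxiliary continuous variables raise the number of queries from a constant to $\Theta(n^k)$.

\section{Related problems and algorithms}

We review the closest results in Section~\ref{sec: literature}, and explain our arguments and their sources in Section~\ref{sec: techniques}. The limits of our results are discussed in Section~\ref{sec: open}.

\subsection{Related problems}
\label{sec: literature}

\subsubsection{Approximation algorithms}

Vavasis \cite{Vav92} approximates continuous concave quadratic programs of fixed rank by solving one linear program in each cell of a mesh. Del Pia treats mixed-integer problems with concave objectives in \cite{dP18} and with indefinite objectives in \cite{dP26}. In both papers the number of integer variables is fixed. The bound \eqref{eq: dP} allows arbitrarily many integer variables. We are not aware of an earlier improvement of its dependence on $n$ and $\Delta$, nor of an earlier lower bound on the number of queries in terms of these parameters.

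\subsubsection{Lower bounds}

Del Pia and Ma \cite{dPMa22} give upper and lower bounds on the distance between solutions of a separable concave integer quadratic program and of its continuous relaxation. These bounds involve $n\Delta$, but they do not count subproblems. Herrmann \cite{Her26} shows that exact minimization of a separable concave quadratic over the integer points of a polyhedron is W[1]-hard in the number of variables. His reduction singles out points on a parabola as the \emph{optimal} points. Since our error is relative to $f_{\max}-f(x^*)$, we need \emph{all} feasible points to lie on or next to a paraboloid, and we must achieve this with small subdeterminants.

Lee, Onn and Weismantel \cite{LOW11} prove exponential lower bounds for nonlinear optimization over independence systems given by a linear optimization oracle. Their feasible sets need not have a short description. Oracle lower bounds for convex mixed-integer problems are surveyed in \cite{Bas23}.

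\subsection{Proof techniques}
\label{sec: techniques}

As is usual for oracle lower bounds, we hide one better point in a known feasible region. The objective is constant on the known region, although in Theorem~\ref{th: lower}(i) the vector of nonlinear variables takes $\Omega((n\Delta)^k)$ values there. Two difficulties arise.

First, a query can put costs and bounds on all the binary variables that encode a point, and could use them to test many candidates at once. We prevent this by encoding every number redundantly. With high probability, the linear part of the objective can then be adjusted at a single price per unit, whatever the costs are. This confines the useful effect of a query to an $O((n\Delta)^{-k})$ fraction of the candidates.

Second, $k$ independent gadgets with subdeterminant $\Delta$ have joint subdeterminant $\Delta^k$. We use a single flow network instead. One half unit of flow passes through all its gadgets, and one extra column supplies all the other fractions. The chain of two-branch gadgets follows the multicommodity flow reduction of Even, Itai and Shamir \cite{EIS76}. Conforti, Di Summa, Eisenbrand and Wolsey \cite{CDEW09} showed that mixed-integer network systems with half-integral right-hand sides can encode NP-complete problems. The evaluation of an arithmetic identity by a small branching program is standard.

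Our upper bounds use the mesh of \cite{Vav92}, the enumeration of short ranges from \cite{dP19}, and the cone decomposition of Cook et al.~\cite{CGST86}. They differ from \cite{dP19} in using an exchange between two feasible points, which treats each nonlinear variable separately and avoids recursion. Theorem~\ref{th: bimodular} also relies on a proximity result of Paat, Weismantel and Weltge \cite{PWW20}, which builds on \cite{VC09}. See \cite{ENV22} for circuit measures such as $\kappa$.

\subsection{Extensions and open questions}
\label{sec: open}

Our lower bounds concern information. They do not bound the running time of an algorithm that reads $w$. Moreover, some restriction on the queries is unavoidable in a result of this type.

\begin{observation}
If queries may put costs on all variables, then $m$ queries determine the feasible region.
\end{observation}

\begin{proof}
Maximize each row of $W$ over the feasible region. Replacing $w$ with the vector of these maxima does not change the region.
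\end{proof}

We do not determine the exact exponent of $\Delta$ in all cases. It lies between $1$ and $k$ if the nonlinear variables are integer, and between $k$ and $2k+1$ in general. Our lower bounds do not address the dependence on $\epsilon$. Finally, the instances of Theorem~\ref{th: circuits} can have very large subdeterminants, so we leave open the best bound in terms of $\Delta$ for pure integer problems with $\Delta\ge3$.

\section{Lower bound}
\label{sec: lower}

In this section we prove Theorem~\ref{th: lower}. Constants hidden in $O(\cdot)$ depend only on $k$.

\subsection{Description of the instances}
\label{sec: instances}

The construction depends on two integers $L\ge1$ and $d\ge0$. Later we choose them so that $2^L$ has order $n$ and $2^d$ has order $\Delta$. For part (i) of the theorem, set $r_i:=L+d$ for all $i=1,\dots,k$. For part (ii), set $r_1:=L+d$ and $r_i:=L$ for $i\ge2$. In both cases let
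\[
r:=L+d,\quad p:=2r+k+2,\quad K:=2p+1,\quad M:=2K(kr+2p).
\]

\step{1}{Base vectors and secrets}
A \emph{bit vector} $\omega\in\{0,1\}^N$ consists of the following bits:
\begin{itemize}
\item \emph{position bits} $b_{ijs}$, for $i=1,\dots,k$, $j=0,\dots,r_i-1$, $s=1,2,3$;
\item \emph{digit bits} $t_j$, for $j=0,\dots,p$;
\item pairs of \emph{mask bits} $u_{js},u'_{js}$, for $j=0,\dots,p$, $s=1,\dots,M$.
\end{itemize}
We call $j$ the \emph{level} of a bit. Note that $N=O(r^3)$. Define the linear functions
\[
X_i(\omega):=\sum_{j=0}^{r_i-1}2^j(b_{ij1}+b_{ij2}+b_{ij3}),\qquad
H(\omega):=\sum_{j=0}^p2^j\Big(t_j+\sum_{s=1}^M(u_{js}+u'_{js})\Big),
\]
and let
\[
F(\omega):=H(\omega)-\sum_{i=1}^kX_i(\omega)^2,\qquad H_0:=M(2^{p+1}-1).
\]
The set of \emph{base vectors} and the set of \emph{secrets} are
\begin{align*}
\B&:=\{\omega: F(\omega)=H_0+1\},\\
\Sec&:=\Big\{\omega: u_{js}+u'_{js}=1\text{ for all }j,s,\ \ \sum_{j=0}^p2^jt_j=\sum_{i=1}^kX_i(\omega)^2\Big\}.
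\end{align*}
Every secret has $F=H_0$. For every bit vector we have
\begin{equation}
\label{eq: range}
1+\sum_{i=1}^kX_i(\omega)^2\le 9k\,4^r<2^{p+1}.
\end{equation}
Hence each choice of the bits $b_{ijs}$ and $u_{js}$ extends to exactly one secret. In a uniformly random secret these bits are independent and uniform. The set $\B$ is nonempty, as we can take a secret with $b=0$ and change $t_0$ to $1$.

\step{2}{A switching network}
A \emph{literal} is a bit or its complement. A \emph{switching network} is a digraph with a source and a terminal, whose arcs are labeled by literals. It \emph{accepts} $\omega$ if some directed path from the source to the terminal has all its labels equal to $1$ at $\omega$.

We build a switching network that accepts exactly $\B$. Expand $F$ as a sum of $T=O(r^3)$ terms $\pm2^{a_\ell}\mu_\ell$, where each $\mu_\ell$ is a product of one or two bits and $a_1\le\dots\le a_T$. Let $S_\ell$ be the sum of the first $\ell$ terms. If $\omega\in\B$, then
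\[
|S_\ell|\le T2^{a_\ell}\qquad\text{and}\qquad S_\ell\equiv H_0+1\pmod{2^{a_\ell}}.
\]
For each $\ell\ge1$, at most $2T+1$ integers $S$ satisfy these two conditions. Create a node $(\ell,S)$ for each of them, and a source $(0,0)$. At each node $(\ell,S)$ with $\ell<T$, attach a decision tree of depth at most two that evaluates $\mu_{\ell+1}$. Identify each leaf with the node $(\ell+1,S')$ given by the updated sum $S'$, or delete the leaf if there is no such node. The terminal is $(T,H_0+1)$. This network has $O(r^6)$ arcs.

Next add a new path with $N$ steps from the source to the terminal. Its $\nu$th step consists of two parallel arcs, labeled $\omega_\nu$ and $1-\omega_\nu$. Call the resulting network $\Gamma$. Each arc $a$ of $\Gamma$ has a capacity $\gamma_a\in\{0,1\}$, and arcs of capacity $0$ may not be used. Arcs outside the new path have capacity $1$.

In the \emph{base instance}, all arcs of the new path have capacity $0$, and $\Gamma$ accepts $\B$. In the \emph{instance of a secret} $\omega^*$, an arc of the new path has capacity $1$ if and only if its label equals $1$ at $\omega^*$. Then $\Gamma$ accepts $\B\cup\{\omega^*\}$.

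\step{3}{Copies of the bits}
We now start writing the mixed-integer system. Suppose that bit $\nu$ has to be used $P\ge1$ times, where $P$ depends on $\nu$ and is determined in Step~4. Its gadget has continuous variables $z^\sigma_0,\dots,z^\sigma_{2P}$ and integer variables $v^\sigma_\ell,y^\sigma_\ell$, for $\sigma\in\{0,1\}$ and $\ell=1,\dots,P$. The gadgets are linked by continuous variables $e_0,\dots,e_N$. All these variables are bounded between $0$ and $1$. We impose
\begin{equation}
\label{eq: half}
2e_0=1
\end{equation}
and, in the gadget of bit $\nu$,
\begin{align}
\label{eq: gadget}
\begin{aligned}
&e_{\nu-1}=z^0_0+z^1_0,\qquad e_\nu=z^0_{2P}+z^1_{2P},\qquad \sum_{\ell=1}^P(v^0_\ell+v^1_\ell)=P,\\
&z^\sigma_{2\ell-1}=z^\sigma_{2\ell-2}+v^\sigma_\ell,\qquad z^\sigma_{2\ell}=z^\sigma_{2\ell-1}-y^\sigma_\ell\qquad\text{for all }\sigma,\ell.
\end{aligned}
\end{align}

\begin{claim}
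\label{claim: gadget}
The mixed-integer solutions of this system are in bijection with the bit vectors $\omega$. They are half-integral, and in the gadget of bit $\nu$ they satisfy $v^1_\ell=y^1_\ell=\omega_\nu$ and $v^0_\ell=y^0_\ell=1-\omega_\nu$ for all $\ell$.
\end{claim}

\begin{cpf}
Assume inductively that $e_{\nu-1}=1/2$. Then $z^\sigma_0\in(0,1/2]$ for some $\sigma$. The numbers $z^\sigma_0,\dots,z^\sigma_{2P}$ lie in $[0,1]$ and differ by integers, so they are equal. Thus $v^\sigma=y^\sigma=0$.

Let $\bar\sigma:=1-\sigma$. The third equation in \eqref{eq: gadget} forces $v^{\bar\sigma}_\ell=1$ for all $\ell$, and hence $z^{\bar\sigma}_{2\ell-2}=0$ and $z^{\bar\sigma}_{2\ell-1}=1$. It follows that $z^\sigma_0=1/2$ and that $y^{\bar\sigma}_\ell=1$ for $\ell<P$. Finally, $z^{\bar\sigma}_{2P}$ is an integer and $e_\nu=1/2+z^{\bar\sigma}_{2P}\le1$. Therefore $z^{\bar\sigma}_{2P}=0$, $y^{\bar\sigma}_P=1$ and $e_\nu=1/2$.

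Conversely, for either choice of $\sigma$ these values satisfy \eqref{eq: gadget}. We set $\omega_\nu:=\bar\sigma$.
\end{cpf}

We call each pair $(y^0_\ell,y^1_\ell)$ a \emph{copy} of bit $\nu$.

\step{4}{Use of the copies}
Each use below takes a new copy. For each arc $a$ of $\Gamma$, take a copy of the bit in its label. Let $y^+$ be the variable of this copy that equals the label, and let $y^-$ be the other one. Introduce three continuous variables with
\begin{equation}
\label{eq: switch}
\phi'_a=\phi_a+y^-,\qquad \phi''_a=\phi'_a+y^+-1,\qquad 0\le\phi_a\le\gamma_a,\qquad \phi'_a\le1.
\end{equation}
At each node of $\Gamma$ impose
\begin{equation}
\label{eq: flow}
\sum_{a\text{ leaving}}\phi_a-\sum_{a\text{ entering}}\phi''_a=
\begin{cases}1&\text{at the source,}\\-1&\text{at the terminal,}\\0&\text{elsewhere.}\end{cases}
\end{equation}
By Claim~\ref{claim: gadget}, the constraints \eqref{eq: switch} amount to $\phi''_a=\phi_a$ and $0\le\phi_a\le\min\{\gamma_a,y^+\}$. Hence \eqref{eq: switch}--\eqref{eq: flow} are solvable if and only if $\Gamma$ accepts $\omega$, and in that case they have an integral solution.

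Next give each position bit $b_{ijs}$ a weight. In part (i) the weight is $2^{j-d}$. In part (ii) it is $2^j$ if $i\ge2$, it is $2^{j-d}$ if $i=1$ and $j\ge d$, and it is $0$ otherwise. Split an integral weight into \emph{pieces} of size $1$. A fractional weight is smaller than $1$ and forms a single piece. For each piece, of size $\alpha$, take a copy $(y^0,y^1)$ of its bit and introduce two continuous variables with
\begin{equation}
\label{eq: piece}
y^1=\psi+\psi',\qquad 0\le\psi\le\alpha,\qquad 0\le\psi'\le1-\alpha.
\end{equation}
Since $y^1\in\{0,1\}$, this forces $\psi=\alpha y^1$. For $i=1,\dots,k$, introduce a variable $\xi_i$ with
\begin{equation}
\label{eq: sum}
\xi_i=\sum\psi,
\end{equation}
where the sum runs over the pieces of all the bits $b_{ijs}$ with first index $i$. We call the system of Steps~3 and~4 the \emph{network system}.

\step{5}{Nonlinear variables and objective}
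From now on, a bit that appears in a constraint or in the objective stands for the variable $y^1_1$ of its gadget.

In part (i), the nonlinear variables are the continuous variables $x_i:=\xi_i$. They equal $2^{-d}X_i(\omega)$, and we set $q_i:=4^d$. If $d\ge1$, some bounds in \eqref{eq: piece} are fractional. To make the data integral, add one continuous variable $\tau$ with $2^d\tau=1$. For each piece of size $2^{j-d}<1$, write its two upper bounds as
\[
\psi-2^j\tau\le0,\qquad \psi'+2^j\tau\le1.
\]

In part (ii), the data are already integral. We set $x_i:=\xi_i$, except that for $d\ge1$ the variable $x_1$ is a new one, defined by
\begin{equation}
\label{eq: row}
x_1=2^d\xi_1+\sum_{j=0}^{d-1}2^j(b_{1j1}+b_{1j2}+b_{1j3}).
\end{equation}
Then $x_i=X_i(\omega)$ for all $i$. We declare $x_1,\dots,x_k$ integer and set $q_i:=1$.

In both parts, the linear term of the objective is $H(\omega)$. The instances have bounded feasible regions. They share $W,q,h,I$, since they differ only in the capacities $\gamma_a$. We have established the following properties.
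\begin{itemize}
\item[(P1)] The bit vectors of the feasible points form the set $\B$ in the base instance, and the set $\B\cup\{\omega^*\}$ in the instance of a secret $\omega^*$. Every feasible point of the base instance is feasible in all instances.
\item[(P2)] On feasible points, each variable that a query may involve equals a fixed literal, or a fixed positive multiple of some $X_i(\omega)$.
\item[(P3)] On feasible points, $f$ equals $F(\omega)$.
\end{itemize}

\subsection{Variable count and subdeterminants}

\begin{proposition}
\label{prop: size}
The instances have $O(2^L+d^6)$ variables. Their subdeterminants are at most $2$ in absolute value if $d=0$, and at most $16k\,2^d$ if $d\ge1$.
\end{proposition}

\begin{proof}
There are $O(r^6)$ arcs in $\Gamma$ and at most $3k(2^L+d)$ pieces. Each bit, arc and piece accounts for a constant number of variables. Since $r^6=(L+d)^6=O(2^L+d^6)$, the first statement follows.

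Write the equations in \eqref{eq: gadget}--\eqref{eq: sum} as flow conservation constraints. In a gadget, the flow $e_{\nu-1}$ splits into the two paths $z^0$ and $z^1$, which merge into $e_\nu$. The arcs $v^\sigma_\ell$ enter these paths from a node of supply $P$, and the arcs $y^\sigma_\ell$ leave them. Each arc $y^\sigma_\ell$ enters at most one further node, in \eqref{eq: switch} or \eqref{eq: piece}. The arcs $\phi_a,\phi'_a,\phi''_a$ subdivide the arc $a$. The arcs $\psi$ enter the node \eqref{eq: sum}, and $\xi_i$ leaves it.

Thus each column has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. The matrix is therefore totally unimodular. It remains so when we write each equation as two inequalities and add the variable bounds. Equation \eqref{eq: half} adds two opposite rows, each equal to twice a unit row up to sign. A nonsingular submatrix contains at most one of them. Hence the matrix of the network system has subdeterminants at most $2$, which settles the case $d=0$.

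Let $d\ge1$. In part (i), the absolute values of the entries in the column of $\tau$ sum to at most $2\cdot2^d+6k\,2^d\le8k\,2^d$. Expansion along this column gives the bound $16k\,2^d$. In part (ii), a nonsingular submatrix contains at most one of the two rows arising from \eqref{eq: row}. The absolute values in such a row sum to at most $4\cdot2^d$. Expansion along it gives the bound $8\cdot2^d$.
\end{proof}

\subsection{Correctness of the lower bound}
\label{sec: correctness}

Fix a query. By (P2) it can be expressed in terms of the bit vector. Up to a constant, its objective is a linear function $c(\omega)$, and we call the coefficient of a bit its \emph{cost}. Its bounds restrict the values of some bits, and require $X_i(\omega)\in J_i$ for some intervals $J_1,\dots,J_k$. A bit is \emph{free} if the bounds on its literals allow both values.

We say that the query \emph{exposes} a secret $\omega^*$ if $\omega^*$ satisfies the bounds, and $c(\omega^*)<c(\omega)$ for every $\omega\in\B$ that satisfies the bounds. The heart of the proof is the next estimate.

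\begin{proposition}
\label{prop: expose}
A fixed query exposes a uniformly random secret with probability at most
\[
\theta:=17^k\,2^{-(r_1+\dots+r_k)}.
\]
\end{proposition}

We prove it by looking first at the mask bits and then at the position bits.

\subsubsection{The mask bits}

In a secret, each mask pair has one bit at $1$ and one bit at $0$. The pair is \emph{good} if both bits are free and the bit at $1$ costs at least as much as the bit at $0$. The assignment of all mask bits, which we call the \emph{mask}, is \emph{good} if every level has at least $2K$ good pairs.

\begin{claim}
\label{claim: mask}
The probability that the mask satisfies the bounds and is not good is at most $2^{-kr}$.
\end{claim}

\begin{cpf}
Each pair has two equally likely states. If both its bits are free, at least one state is good. Otherwise at least one state violates the bounds. So, independently for each pair, with probability at least $1/2$ the pair is good or violates the bounds.

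Divide the $M$ pairs of each level into $2K$ groups of size $kr+2p$. If the mask satisfies the bounds and is not good, then in some group no pair is good or violates the bounds. This has probability at most $2K(p+1)2^{-kr-2p}$. Since $p\ge5$, we have $2K(p+1)\le4^p$, and the claim follows.
\end{cpf}

A good mask lets us move $H$ in either direction at one price per unit.

\begin{claim}
\label{claim: price}
For every good mask there is $\lambda\in\R$, depending only on the mask and the query, with the following property. For every integer $\eta$ with $|\eta|<2^{p+1}$, one can flip free mask bits so that $H$ changes by $\eta$ and the change in $c$ is at most $\lambda\eta$.
\end{claim}

\begin{cpf}
Take $2K$ good pairs of level $j$ and sort them by increasing cost of their bit at $0$. Let $m_j$ be this cost in the $K$th pair. The first $K$ pairs provide $K$ free bits at $0$ of cost at most $m_j$. The last $K$ pairs provide $K$ free bits at $1$ of cost at least $m_j$. Therefore, given integers $\eta_0,\dots,\eta_p$ of absolute value at most $K$, we can change $H$ by $\sum_j2^j\eta_j$ with a change in $c$ of at most $\sum_jm_j\eta_j$.

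Let $\lambda:=2^{-p}m_p$ and $\beta:=\max_{j<p}|2m_j-m_{j+1}|$, and let $j^*$ attain this maximum. For $j<p$ we have
\[
2\,|m_j-\lambda2^j|\le\beta+|m_{j+1}-\lambda2^{j+1}|.
\]
Downward induction from $j=p$ gives $|m_j-\lambda2^j|\le\beta$ for all $j<p$.

Write $\eta=\sum_j2^j\eta_j$ with $\eta_j\in\{0,\pm1\}$. Then $\sum_jm_j\eta_j\le\lambda\eta+p\beta$. Now add $(2p,-p)$ or $(-2p,p)$ to $(\eta_{j^*},\eta_{j^*+1})$. Neither choice alters $\sum_j2^j\eta_j$, and one of them lowers $\sum_jm_j\eta_j$ by $p\beta$. The resulting integers have absolute value at most $2p+1=K$.
\end{cpf}

\subsubsection{The position bits}

\begin{claim}
\label{claim: position}
Conditioned on any fixed good mask, the secret is exposed with probability at most $\prod_{i=1}^k(16\cdot2^{-r_i})$.
\end{claim}

\begin{cpf}
Let $\lambda$ be given by Claim~\ref{claim: price}. Consider a free position bit $b_{ijs}$, of cost $c_{ijs}$. Call an integer $a\in J_i$ \emph{ambiguous} for this bit if $a+2^j\notin J_i$, or $a-2^j\notin J_i$, or
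\begin{equation}
\label{eq: window}
|c_{ijs}+\lambda2^{j+1}a|<\lambda(4^j+1).
\end{equation}
Each of the first two conditions holds for at most $2^j$ integers in $J_i$. Inequality \eqref{eq: window} has no solution if $\lambda\le0$. Otherwise it defines an open interval of length $2^j+2^{-j}\le2^{j+1}$. Thus at most $2^{j+2}$ integers are ambiguous for the bit. For a bit that is not free, no integer is called ambiguous.

Let $\omega^*$ be an exposed secret with the given mask, and let $a:=X_i(\omega^*)$. We show that if $a$ is not ambiguous for $b_{ijs}$, then $a$ determines the value of this bit in $\omega^*$. This is clear if the bit is not free, so assume that it is free.

Flip the bit. Then $X_i$ becomes $a'=a\pm2^j$, which lies in $J_i$. Apply Claim~\ref{claim: price} with $\eta:=(a')^2-a^2+1$, which is allowed by \eqref{eq: range}. The resulting vector has $F=H_0+1$ and satisfies the bounds. Since $\omega^*$ is exposed, the total change in $c$ is positive. This gives
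\begin{align*}
c_{ijs}+\lambda(2^{j+1}a+4^j+1)&>0&&\text{if $b_{ijs}=0$ in $\omega^*$},\\
-c_{ijs}+\lambda(-2^{j+1}a+4^j+1)&>0&&\text{if $b_{ijs}=1$ in $\omega^*$}.
\end{align*}
Together these two inequalities are equivalent to \eqref{eq: window}, which fails. So at most one value of the bit is compatible with $a$.

We now fix $i$ and count the assignments of the $3r_i$ bits $b_{ijs}$ that occur in exposed secrets with the given mask. For a possible value $a$ of $X_i$, let $\ell(a)$ be the least $j$ such that $a$ is ambiguous for $b_{ij1}$ or $b_{ij2}$. Let $\ell(a):=r_i$ if there is no such $j$. At most $2^{\ell+3}$ values $a$ have $\ell(a)=\ell$. For $\ell=r_i$, this holds because $0\le a<3\cdot2^{r_i}$.

Given $a$, the bits with $s\in\{1,2\}$ and $j<\ell(a)$ are determined. There are at most $4^{r_i-\ell(a)}$ choices for the other bits with $s\in\{1,2\}$. The equation $X_i=a$ then determines the bits with $s=3$. The number of assignments is therefore at most
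\[
\sum_{\ell=0}^{r_i}2^{\ell+3}\,4^{r_i-\ell}\le16\cdot4^{r_i},
\]
out of $8^{r_i}$. The $k$ blocks of position bits are uniform, and independent of each other and of the mask. The claim follows.
\end{cpf}

By Claims~\ref{claim: mask} and~\ref{claim: position}, a secret is exposed with probability at most
\[
2^{-kr}+16^k\,2^{-(r_1+\dots+r_k)}\le\theta.
\]
This proves Proposition~\ref{prop: expose}.

\subsubsection{Adaptive algorithms}

\begin{proposition}
\label{prop: adaptive}
Let $\epsilon\in(0,1)$. If a query algorithm makes at most $Q$ queries on the instance of every secret, then $Q+1\ge1/(2\theta)$.
\end{proposition}

\begin{proof}
For each query, fix one correct answer for the base instance. If the query does not expose $\omega^*$, then by (P1) and (P2) this answer is also correct for the instance of $\omega^*$. We let the oracle give it whenever this is the case. By (P1) and (P3), in the instance of $\omega^*$ the minimum of $f$ is $H_0$ and the maximum is $H_0+1$. Since $\epsilon<1$, every $\epsilon$-approximate solution has bit vector $\omega^*$.

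Fix the random choices of the algorithm. Run it with the base answers, stopping it if it attempts more than $Q$ queries. This produces at most $Q$ queries and at most one output, none of which depends on $\omega^*$. If none of these queries exposes $\omega^*$, then the run on the instance of $\omega^*$ is the same. So the algorithm succeeds only if one of these queries exposes $\omega^*$, or if this output has bit vector $\omega^*$.

For a uniformly random secret, this has probability at most $Q\theta+1/|\Sec|\le(Q+1)\theta$. Averaging over the random choices of the algorithm gives $1/2\le(Q+1)\theta$.
\end{proof}

It remains to choose the parameters. Let
\[
d:=\max\{0,\lfloor\log_2(\Delta/(16k))\rfloor\}.
\]
Then $2^d>\Delta/(32k)$, and by Proposition~\ref{prop: size} the subdeterminants are at most $\Delta$. By the same proposition, there are at most $A_k(2^L+d^6)$ variables, for a constant $A_k$.

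Let $L$ be the largest integer with $2^L\le n/(2A_k)$, and set $C_k:=256A_k$. If $n\ge C_k(\log_2\Delta)^6$, then $L\ge7$ and there are at most $n$ variables. Since $L\ge7$ we have $\theta\le1/4$, so Proposition~\ref{prop: adaptive} yields
\begin{equation}
\label{eq: final}
Q\ge\frac1{4\theta}=\frac{2^{r_1+\dots+r_k}}{4\cdot17^k}.
\end{equation}
The exponent $r_1+\dots+r_k$ equals $k(L+d)$ in part (i) and $kL+d$ in part (ii). As $2^L>n/(4A_k)$ and $2^d>\Delta/(32k)$, Theorem~\ref{th: lower} follows.

\section{Approximation algorithm}
\label{sec: upper}

In this section we prove Theorem~\ref{th: upper}. We say that a positive integer $\rho$ is an \emph{exchange bound} for an instance if the following holds. For all feasible points $x,x'$ with difference $\delta:=x'-x$, and for every $i\le k$, there is a vector $v$ such that
\begin{itemize}
\item $x+v$ and $x'-v$ are feasible;
\item $v_j$ lies between $0$ and $\delta_j$ for every $j\le k$;
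\item $|v_i-\delta_i/2|\le\rho$.
\end{itemize}
The first two conditions hold whenever $v$ is integral and
\begin{equation}
\label{eq: between}
av\text{ lies between }0\text{ and }a\delta\text{, for every row $a$ of $W$ and of the identity.}
\end{equation}
Indeed, $a(x+v)$ and $a(x'-v)$ then lie between $ax$ and $ax'$.

\begin{lemma}
\label{lem: exchange}
The number $n\kappa$ is an exchange bound. In particular, so is $n\Delta$.
\end{lemma}

\begin{proof}
Choose a sign cone that contains $\delta$. This cone is pointed. By Carath\'eodory's theorem, $\delta=\sum_\ell\alpha_\ell v^\ell$ for at most $n$ circuits $v^\ell$ in the cone and some $\alpha_\ell\ge0$. Let $v:=\sum_\ell\lfloor\alpha_\ell/2\rfloor v^\ell$. This vector is integral. Both $v$ and $\delta-v$ lie in the cone, which gives \eqref{eq: between}. Moreover, $\|v-\delta/2\|_\infty\le n\kappa$.
\end{proof}

\subsection{Description of the algorithm}

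The algorithm is given an exchange bound $\rho$. Let $D_{\max}:=1$ if the nonlinear variables are integer, and $D_{\max}:=\Delta$ otherwise.

\step{1}{Ranges}
For $i=1,\dots,k$, query the minimum $l_i$ and the maximum $u_i$ of $x_i$ on the feasible region. These are finite. Otherwise $Wx\le w$ would have an integral recession direction with nonzero $i$th entry, along which $f$ tends to $-\infty$. Call $i$ \emph{short} if $u_i-l_i<4\rho$, and \emph{long} otherwise.

\step{2}{Boxes}
For each $D=1,\dots,D_{\max}$, form all boxes $\prod_{i=1}^k[\alpha_i,\beta_i]$ of the following type. If $i$ is short, then $\alpha_i=\beta_i$ is a multiple of $1/D$ in $[l_i,u_i]$. If $i$ is long, then $[\alpha_i,\beta_i]$ is one of $g$ equal subintervals of $[l_i,u_i]$.

\step{3}{Linear underestimators}
For each box, query the minimum of
\[
\hat f(x):=f(x)-\sum_{i=1}^kq_i(x_i-\alpha_i)(\beta_i-x_i)
\]
over the feasible points with $(x_1,\dots,x_k)$ in the box. The function $\hat f$ is affine, and bounds on integer variables can be rounded inward. Among the solutions found, return one with the least value of $f$.

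\subsection{Query count and correctness}

\begin{proposition}
\label{prop: algorithm}
The algorithm returns an $\epsilon$-approximate solution after at most $2k+D_{\max}\max\{4\rho D_{\max},g\}^k$ queries. They involve only variables that occur in $f$.
\end{proposition}

\begin{proof}
A short range contains at most $4\rho D$ multiples of $1/D$, which gives the count. The last statement is clear from the description.

Let $R:=f_{\max}-f(x^*)$, and let $i$ be long. Take feasible points $x,x'$ with $x_i=l_i$ and $x'_i=u_i$, and let $v$ be given by the exchange bound. Then
\[
2R\ge f(x+v)+f(x'-v)-f(x)-f(x')=2\sum_{j=1}^kq_jv_j(\delta_j-v_j)\ge2q_i\Big(\frac{\delta_i^2}4-\rho^2\Big).
\]
Since $\delta_i=u_i-l_i\ge4\rho$, we obtain
\begin{equation}
\label{eq: long}
q_i(u_i-l_i)^2\le\tfrac{16}3R.
\end{equation}

Next we show that $x^*$ can be chosen so that $x^*_1,\dots,x^*_k$ are multiples of $1/D$ for some $D\le D_{\max}$. This is trivial if the nonlinear variables are integer. Otherwise, fix the integer variables at their values in an optimal solution, and restrict the others to an orthant that contains this solution. The concave function $f$ attains its minimum on this pointed polyhedron, so it attains it at a vertex. By Cramer's rule, the entries of the vertex have a common denominator $D\le\Delta$.

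Hence $(x^*_1,\dots,x^*_k)$ lies in one of the boxes. On this box, \eqref{eq: long} gives
\[
0\le f-\hat f\le\sum_{i\text{ long}}\frac{q_i(u_i-l_i)^2}{4g^2}\le\frac{4kR}{3g^2}\le\epsilon R.
\]
The solution $x^\diamond$ found for this box therefore satisfies
\[
f(x^\diamond)\le\hat f(x^\diamond)+\epsilon R\le\hat f(x^*)+\epsilon R\le f(x^*)+\epsilon R.\qedhere
\]
\end{proof}

Taking $\rho=n\Delta$, as allowed by Lemma~\ref{lem: exchange}, proves Theorem~\ref{th: upper}.

\section{The pure integer case}

Both remaining theorems follow from the arguments above, with the changes described here.

\begin{proof}[Proof of Theorem~\ref{th: circuits}]
The upper bound is Proposition~\ref{prop: algorithm} with $\rho=n\kappa$.

For the lower bound, let $d:=\lfloor\log_2\kappa\rfloor\ge1$. Take the network system of part (i), with its fractional bounds and without $\tau$. Replace each continuous variable $z$, including each $\xi_i$, by $2^{-d}\tilde z$, where $\tilde z$ is a new integer variable. Multiply all constraints by $2^d$, so that the data are integral. The nonlinear variables are $x_i:=\tilde\xi_i=X_i(\omega)$, and the objective is $H(\omega)-\sum_ix_i^2$.

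By Steps~3 and~4 of Section~\ref{sec: instances}, every bit vector accepted by $\Gamma$ extends to a solution of the network system whose entries are multiples of $2^{-d}$. So the new integrality constraints exclude no bit vector, and (P1) holds. Property (P3) is clear. Property (P2) holds because queries are now limited to the variables of $f$.

Up to positive row scalings, the network system has a totally unimodular matrix, so its sign cones are generated by vectors with entries in $\{0,\pm1\}$. The sign cones of the new system arise from these by multiplying some coordinates by $2^d$. Hence the entries of the new circuits are at most $2^d\le\kappa$ in absolute value.

Section~\ref{sec: correctness} relies only on (P1)--(P3). With $L$ chosen as before, \eqref{eq: final} holds with exponent $k(L+d)$. Since $2^d>\kappa/2$, at least $c_k(n\kappa)^k$ queries are necessary.
\end{proof}

For the last theorem we use the following special case of Proposition~1 in \cite{PWW20}.

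\begin{lemma}[\cite{PWW20}]
\label{lem: PWW}
Let $A$ be an integral matrix with all subdeterminants at most $2$ in absolute value, and let $b$ be integral. Assume that $\max\{c^\top v:Av\le b,\ v\in\Z^n\}$ has an optimal solution. Then every optimal solution of its linear relaxation is within $\ell_\infty$-distance $2$ of an optimal integer solution.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th: bimodular}]
We show that $3$ is an exchange bound. Let $x,x'$ be feasible, let $\delta:=x'-x$, and let $i\le k$. If $\delta_i=0$, take $v=0$. By symmetry we may now assume $\delta_i>0$.

Maximize $v_i$ subject to \eqref{eq: between} and $v_i\le\lfloor\delta_i/2\rfloor$. These constraints define a polytope that contains the origin. Its matrix has subdeterminants at most $2$. Its right-hand side is integral, because $\delta$ is integral in a pure integer problem. The linear program has value $\lfloor\delta_i/2\rfloor$, attained at a multiple of $\delta$. By Lemma~\ref{lem: PWW}, the polytope contains an integral point $v$ with $v_i\ge\lfloor\delta_i/2\rfloor-2$. Thus $|v_i-\delta_i/2|\le3$.

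Proposition~\ref{prop: algorithm} with $\rho=3$ and $D_{\max}=1$ gives the stated number of queries. Each query adds only integral variable bounds to $Wx\le w$, so its subdeterminants are at most $2$.
\end{proof}

\end{document}
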